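# Selecting the Best Constant ADMM Step-Size for a Given Strictly Convex Quadratic Program Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**—On a strictly convex quadratic program (QP) with condition number $\kappa$, the step-size of Raghunathan and Di Cairano brings the alternating direction method of multipliers (ADMM) to tolerance $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. We ask whether an efficient rule can do better on the QPs for which a much better constant step-size exists. We take rational data, sign constraints only, a zero starting point, and a tolerance given in binary. Finding a step-size that needs fewer than $\sqrt\kappa\log(1/\varepsilon)/100$ iterations is PSPACE-hard, even if a whole interval $[b,2b]$ of step-sizes needs at most $\kappa^\delta\log(1/\varepsilon)$, for any fixed $\delta\in(0,1/2)$. These instances have exponentially large $\kappa$. For a fixed, large $\kappa$ the task is NP-hard, even if some step-size needs only an absolute constant times $\log(1/\varepsilon)$ iterations. Deciding whether ADMM meets a given iteration budget, up to a factor two in the tolerance, is PSPACE-complete.

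## I. INTRODUCTION

The alternating direction method of multipliers (ADMM) goes back to [1] and is now a standard method for structured convex programs [2]. It converges for every positive step-size $\beta$, but its speed depends strongly on this choice.

For strictly convex QPs with Hessian $Q$, Raghunathan and Di Cairano [3] derived the rule $\beta^*=\sqrt{\lambda_{\min}(Q)\lambda_{\max}(Q)}$. It gives the contraction factor $1-1/(1+\sqrt\kappa)$ for every constraint set. Ghadimi et al. [4] had obtained a rule of the same form for constraint matrices of full row rank. Bounds of this kind are tight in the worst case [5], [6]. They do not identify the best step-size for an individual QP, although the experiments of [3] found it to be close to $\beta^*$. Analyses of individual problems describe the iteration while the active set is fixed [7], or minimize an upper bound that depends on the solution [8].

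The question matters in model predictive control (MPC), where the step-size and the iteration budget are often chosen offline. Ranjan and Stellato [9] proved that verifying the performance of first-order methods over *sets* of parameters and initial points is NP-hard. To our knowledge, the complexity of tuning ADMM for a single QP and a single initial point has not been determined.

In this paper we show that this task is intractable, although the QP itself can be solved in polynomial time. The results concern sign-constrained rational QPs, constant step-sizes, the zero initial point, and tolerances given in binary.

- It is PSPACE-hard even to decide whether $\beta^*$ should be increased or decreased. On the hard instances, the right choice needs at most $\kappa^\delta\log(1/\varepsilon)$ iterations, and every step-size on the wrong side needs at least $\sqrt\kappa\log(1/\varepsilon)/70$ (Theorem 1). Here $\kappa$ is exponentially large.
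- For fixed, large $\kappa$, it is NP-hard to tell whether some step-size needs $O(\log(1/\varepsilon))$ iterations or all need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ (Theorem 2).

Thus, unless the corresponding complexity classes collapse, no polynomial-time rule improves the guarantee of [3] by more than a constant factor, even when a far better step-size is promised to exist.

The closest results concern other algorithms. Polynomial-space computations can be encoded in the simplex method [10], in online gradient descent [11], and in symmetric Hopfield networks [12]. Those dynamics have discontinuous updates or a nonconvex energy, whereas the iteration studied here is a strict Euclidean contraction. We evaluate quantifiers by averaging over oscillations on separated time scales, and then convert the outcome into a rate of convergence. Three ingredients have precedents: geometric weights that suppress feedback in a symmetric network [12], periodic sequences that enumerate truth assignments [13], and iterated tent maps in piecewise linear networks [14].

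Section II describes the algorithm. Section III shows that it can imitate feedforward networks, and Section IV uses such networks to evaluate formulas. Section V proves the main theorems. Section VI treats iteration budgets in MPC, and Section VII concludes.

*Notation:* $\|\cdot\|$ is the 2-norm, $s_\pm=\max\{\pm s,0\}$, and $\operatorname{clip}(s)=s_+-(s-1)_+$. Logarithms are natural, and constants in $O(\cdot)$ are absolute. A rational number is *short* if it is computed in time polynomial in the input of the construction at hand. In particular, it has polynomially many bits.

## II. ADMM ALGORITHM FOR QUADRATIC PROGRAMS

Consider the QP

$$\min_y\ \tfrac12y^TQy+q^Ty\quad\text{s.t.}\quad y\in\mathcal Y=\{y: y_i\ge0\text{ for }i\in\mathcal I\}.\tag{1}$$

Coordinates outside $\mathcal I$ are called free. Let $\mathbb P$ be the projection onto $\mathcal Y$ and let $M=(I+Q/\beta)^{-1}$. The iteration of [3] is

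$$\begin{aligned}y^k&=M(w^{k-1}+\tilde\lambda^{k-1}-q/\beta),\\ w^k&=\mathbb P(y^k-\tilde\lambda^{k-1}),\\ \tilde\lambda^k&=\tilde\lambda^{k-1}+w^k-y^k.\end{aligned}\tag{2}$$

The following assumption holds throughout.

*Assumption 1:* The data are rational and $Q\succ0$. The step-size is constant, arithmetic is exact, and $w^0=\tilde\lambda^0=0$.

We use the stopping test of [3], so the residual and the iteration count are

$$r_k=\max\{\|\tilde\lambda^k-\tilde\lambda^{k-1}\|,\ \beta\|w^k-w^{k-1}\|\},\qquad N(\beta,\varepsilon)=\min\{k\ge1:r_k\le\varepsilon\}.$$

Put $v^k=w^k-\tilde\lambda^k$, so that $w^k=\mathbb P(v^k)$. The map $R=2\mathbb P-I$ takes the absolute value of each coordinate in $\mathcal I$, and (2) becomes

$$y^k=M\big(R(v^{k-1})-q/\beta\big),\qquad v^k=\tfrac12v^{k-1}+(M-\tfrac12I)R(v^{k-1})-Mq/\beta.\tag{3}$$

Let $y^*$ solve (1), and put $\lambda^*=Qy^*+q$ and $v^*=y^*-\lambda^*/\beta$. With $e^k=v^k-v^*$ and $\hat R(e)=R(v^*+e)-R(v^*)$,

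$$e^k=F(e^{k-1}):=\tfrac12e^{k-1}+(M-\tfrac12I)\hat R(e^{k-1}),\qquad y^k-y^*=M\hat R(e^{k-1}).\tag{4}$$

The first assertion below is the contraction estimate of [3].

*Lemma 1:* Let $\gamma$ be the minimum of $\min\{\beta,\lambda\}/(\beta+\lambda)$ over the eigenvalues $\lambda$ of $Q$. Then $F$ is $(1-\gamma)$-Lipschitz, and

$$\tfrac\gamma2\min\{1,\beta\}\|e^{k-1}\|\le r_k\le2\max\{1,\beta\}\|e^{k-1}\|.\tag{5}$$

*Proof:* The map $\hat R$ is nonexpansive and $\|M-\frac12I\|=\frac12-\gamma$, which gives the Lipschitz bound. Hence $\gamma\|e^{k-1}\|\le\|v^k-v^{k-1}\|\le2\|e^{k-1}\|$. The increments of $w$ and $\tilde\lambda$ each have norm at most $\|v^k-v^{k-1}\|$, and their difference is $v^k-v^{k-1}$. This proves (5). ∎

At $\beta^*$ we have $\gamma=1/(1+\sqrt\kappa)$, where $\kappa=\lambda_{\max}(Q)/\lambda_{\min}(Q)$. For $\varepsilon\le C_0:=2\max\{1,\beta^*\}\|v^*\|$ it follows that

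$$N(\beta^*,\varepsilon)\le2+(1+\sqrt\kappa)\log(C_0/\varepsilon).\tag{6}$$

We also need a case of the known primal-dual symmetry of ADMM [15].

*Lemma 2:* If $\mathcal Y=\mathbb R^n_+$, the data $(Q,q,\beta)$ and $(Q^{-1},-Q^{-1}q,1/\beta)$ produce the same residuals.

*Proof:* Mark the second run with bars. Suppose $\bar w^{k-1}=\beta\tilde\lambda^{k-1}$ and $\bar{\tilde\lambda}^{k-1}=\beta w^{k-1}$, as holds initially. Substitution in (2) gives

$$\bar y^k=Qy^k+q=\beta(\tilde\lambda^{k-1}+w^{k-1}-y^k),\qquad \bar v^k=-\beta v^k.$$

So both identities persist, and the two terms in $r_k$ are exchanged. ∎

On a direct sum of QPs, (2) acts separately on the summands. The residual of the sum lies between the maximum and the sum of their residuals.

## III. CASCADES OF QUADRATIC PROGRAMS

A *cascade* is given by data as in (1), with $Q$ replaced by a block lower triangular rational matrix $G$ whose diagonal blocks are symmetric positive definite. It comes with a rational pair $(y^*,\lambda^*)$ such that $Gy^*+q=\lambda^*$ and $-\lambda^*$ is normal to $\mathcal Y$ at $y^*$.

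Equations (2)–(4) remain meaningful with $M=(I+G/\beta)^{-1}$. Block $i$ performs the ADMM step for the Hessian $G_{ii}$ and the linear term $q_i+\sum_{j<i}G_{ij}y_j^k$. We call the negative of this term the *input* of the block. It may be any rational affine function of the current $y$-values of earlier blocks.

A scalar block with diagonal entry $\omega$ and input $s^k$ obeys

$$y^k=mR(v^{k-1})+\frac m\beta s^k,\qquad v^k=\varphi(v^{k-1})+\frac m\beta s^k,\qquad m=\frac\beta{\beta+\omega}.\tag{7}$$

Here $\varphi(v)=mv$ if the block is free or $v\ge0$, and $\varphi(v)=(1-m)v$ otherwise. For a free block, $v^k=y^k$.

The next lemma replaces a cascade by a QP with almost the same behavior.

*Lemma 3:* Given a cascade, an integer $\Lambda\ge2$ and a rational $\xi\in(0,1)$, one can compute in polynomial time a QP (1) and a diagonal matrix $0\prec D\preceq I$ with the following properties. Its solution and multiplier are $Dy^*$ and $D\lambda^*$, and

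$$\tfrac12\operatorname{diag}(G_{ii})\preceq Q\preceq2\operatorname{diag}(G_{ii}).$$

Let primes denote its iterates and error map in the variables $D^{-1}y$, and let $\gamma$ be defined as in Lemma 1 from $\operatorname{diag}(G_{ii})$. For all $\beta\in[1/\Lambda,\Lambda]$:

- (i) $\|F'(e)-F(e)\|\le\xi\|e\|$ for every $e$;
- (ii) $\|e'^k-e^k\|+\|y'^k-y^k\|\le\xi(1-\gamma/2)^k$ for every $k\ge1$.

*Proof:* For $\eta\in(0,1)$, let $D$ equal $\eta^iI$ on block $i$. Obtain $G'$ from $G$ by adding the upper blocks $G'_{ji}=\eta^{2(i-j)}G_{ij}^T$ for $j<i$. Then $Q=DG'D^{-1}$ is symmetric, with diagonal blocks $G_{ii}$ and lower blocks $\eta^{i-j}G_{ij}$. Take the linear term $D(\lambda^*-G'y^*)$. Since $D$ commutes with $\mathbb P$, the rescaled iteration is (4) with $M'=(I+G'/\beta)^{-1}$ and the same $v^*$.

Let $\Gamma$ be a short integer that bounds $\Lambda,\|G\|,\|M\|,\|v^*\|$ and $1/\gamma$ on the given range of $\beta$. The bound on $\|M\|$ comes from block forward substitution. We have $M'-M=-M'(G'-G)M/\beta$. Therefore a short $\eta$ makes $\|M'-M\|$ and $\|Q-\operatorname{diag}(G_{ii})\|$ smaller than any prescribed positive short number. This gives (i) and the bounds on $Q$.

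For (ii), use the norm $|e|=\sum_it^i\|e_i\|$ with $t=1/(8\Gamma^2)$. It is equivalent to $\|\cdot\|$ up to short factors. By triangularity, $F$ is Lipschitz in this norm with constant at most

$$1-\gamma+\Gamma t/(1-t)\le1-3\gamma/4.$$

Choose $\eta$ so that $|F'(e)-F(e)|\le\zeta|e|$ with $\zeta\le\gamma/4$. Then $|e'^k|\le(1-\gamma/2)^k|e^0|$, and summing the perturbations gives

$$|e'^k-e^k|\le(4\zeta/\gamma)(1-\gamma/2)^k|e^0|.$$

The second identity in (4) gives a bound of the same form for $y'^k-y^k$. A sufficiently small short $\eta$ now yields (ii). ∎

## IV. EVALUATION OF BOOLEAN FORMULAS

For a QP, a rational vector $c$ and $\mu\ge0$, define the *score*

$$J_\mu(\beta)=\frac1\beta\sum_{k\ge1}\Big(1+\frac\mu\beta\Big)^{k-1}c^T(y^k-y^*).\tag{8}$$

The series converges when $(1+\mu/\beta)(1-\gamma)<1$. Scores add under direct sums.

A *rectifier* is a sign-constrained scalar block with $\omega=1$. The two *probes* are the rectifiers with constant inputs $-1$ and $1$. By (7), their values of $y^*-y^k$ are, respectively,

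$$f_-^k=(1+\beta)^{-k},\qquad f_+^k=\big(\beta/(1+\beta)\big)^k.\tag{9}$$

These are also their residuals. With $c=-1$, the first probe has score $1/(\beta^2-\mu)$ for $\mu<\beta^2$.

### A. Quantified Formulas

In this subsection $\beta\in[1/8,8]$. A *limiter* consists of two rectifiers with inputs $s$ and $s-1$. Its output is the first $y$-value minus the second. For a horizon $T$, put

$$\|s\|_T=\frac1T\sum_{k=1}^T|s^k|,\qquad\operatorname{var}(s)=|s^1|+\sum_{k=2}^T|s^k-s^{k-1}|.$$

*Lemma 4:* Let $\bar s$ be any sequence, and put $E=\|s-\bar s\|_T+(1+\operatorname{var}(\bar s))/T$. A rectifier with input $s$ satisfies $\|y-\bar s_+\|_T+\|w-\bar s_+\|_T=O(E)$. The output $o$ of a limiter with input $s$ satisfies $\|o-\operatorname{clip}(\bar s)\|_T=O(E)$, and $|o^k|\le8$ for all $k$.

*Proof:* In (7), $m/\beta=1-m$ and $\varphi$ is $\frac89$-Lipschitz. The equilibrium for a constant input $s$ is $\bar v(s)=s_+-s_-/\beta$, and there $y=w=s_+$. With $\bar s^0=0$, the quantity $\Delta_k=|v^k-\bar v(\bar s^k)|$ satisfies

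$$\Delta_k\le\tfrac89\big(\Delta_{k-1}+8|\bar s^k-\bar s^{k-1}|\big)+|s^k-\bar s^k|.$$

Summing over $k$ and using (7) proves the mean estimates.

In a limiter, the distance $\delta_k$ between the two $v$-values satisfies $\delta_k\le\frac89\delta_{k-1}+\frac89$, so $\delta_k\le8$. Hence $|o^k|\le8m+(1-m)\le8$. ∎

We use closed formulas $\Phi=\mathsf Q_\nu x_\nu\cdots\mathsf Q_1x_1\,\psi$, where $\mathsf Q_j\in\{\exists,\forall\}$ and $\psi$ is in 3-CNF. Deciding their truth is PSPACE-complete [16]. The negation of such a formula can be put in the same form in polynomial time. By adding unused variables, we assume that $\psi$ has at most $\nu$ clauses.

*Lemma 5:* From $\Phi$ one can compute in polynomial time a QP, its solution and a vector $c$ such that, for all $\beta\in[1/8,8]$,

$$J_0(\beta)\ge80\ \text{ if }\Phi\text{ is true},\qquad|J_0(\beta)|\le1/20\ \text{ if }\Phi\text{ is false}.$$

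*Proof:* We build a cascade. Let $H=C_1^\nu$ for a large absolute integer $C_1$. Put $p_j=H^{2\nu+2j}$ for $1\le j\le\nu+1$, and $T=p_{\nu+1}$. Let $x_j^k=1$ if $\lfloor(k-1)/p_j\rfloor$ is even, and $x_j^k=0$ otherwise. Let $B_j^k\in\{0,1\}$ be the value of $\mathsf Q_jx_j\cdots\mathsf Q_1x_1\psi$ at $(x_{j+1}^k,\dots,x_\nu^k)$. Thus $B_\nu^k$ is the constant truth value $B$ of $\Phi$.

*Step 1: oscillators.* For each $j\le\nu$, put $\theta=\pi/p_j$, $u=(\cos\theta,\sin\theta)^T$ and $L_0=TH^2$. A rational approximation of $\tan\theta$ gives a rational rank-one orthogonal projector $\Pi$ with $\|\Pi-uu^T\|\le1/L_0$. Take the two-dimensional block

$$G_{jj}=\Pi/L_0+L_0(I-\Pi),\qquad q_j=(0,1)^T,$$

with the first coordinate free and the second sign-constrained.

Here $y^*=0$ and $v^*=(0,-1/\beta)^T$. Lemma 1 gives $\|e^k\|\le1/\beta$, so the second coordinate of $v^k$ is never positive. Along the trajectory, $\hat R$ therefore equals $\operatorname{diag}(1,-1)$.

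We have $M=uu^T+O(1/L_0)$. If $M$ were exactly $uu^T$, the map in (4) would be $\cos\theta$ times the rotation through $\theta$. The first coordinate of $-y^k$ would then be $\beta^{-1}\cos^k\theta\,\sin k\theta$. Both iteration matrices have norm at most one, so the discrepancy at time $k\le T$ is $O(T/L_0)=O(H^{-2})$. Also $1-\cos^k\theta=O(T/p_1^2)=O(H^{-2})$. The block thus supplies a signal

$$o_j^k=\beta^{-1}\sin(\pi k/p_j)+O(H^{-2}),\qquad k\le T.$$

*Step 2: the formula $\psi$.* Feed $Ho_j$ to a limiter, and apply Lemma 4 with $\bar s^k=H\beta^{-1}\sin(\pi k/p_j)$. Then $E=O(1/H)$. Moreover, $\operatorname{clip}(\bar s^k)=x_j^k$ unless $0\le\sin(\pi k/p_j)\le8/H$, which happens for a fraction $O(1/H)$ of the times. So the output approximates $x_j$ with error $O(1/H)$ in $\|\cdot\|_T$.

For each clause, feed the sum of its literal signals to a limiter. A negated literal is represented by one minus the signal of its variable. Feed the sum of the clause outputs, minus the number of clauses, plus one, to a further limiter. The corresponding Boolean reference signals change at most once every $p_1$ steps. By Lemma 4, the last output $b_0$ satisfies $\|b_0-B_0\|_T=O(\nu/H)$.

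*Step 3: quantifiers.* Given $b_{j-1}$, add a free scalar block with diagonal entry $\omega=1/(Hp_j)$ and input $\omega b_{j-1}$. By (7), its value obeys

$$z^k=(1-\alpha)z^{k-1}+\alpha b_{j-1}^k,\qquad\alpha=\frac\omega{\beta+\omega}\in[\omega/9,8\omega].$$

This filter is nonexpansive in $\|\cdot\|_T$.

Let $\bar z$ be its response to $B_{j-1}$. Let $A^k\in\{0,\frac12,1\}$ be the average of the formula defining $B_{j-1}^k$ over the two values of $x_j$. On each time interval $(ip_{j+1},(i+1)p_{j+1}]$, the sequence $A$ is constant, and every sum of consecutive terms of $B_{j-1}-A$ has modulus at most $p_j$. At the $l$-th step of such an interval, summation by parts gives $|\bar z-A|\le(1-\alpha)^l+\alpha p_j$. Consequently

$$\|\bar z-A\|_T\le\frac1{\alpha p_{j+1}}+\alpha p_j\le\frac{17}H.$$

Let $b_j$ be the output of a limiter with input $2z$ if $\mathsf Q_j=\exists$, and with input $2z-1$ if $\mathsf Q_j=\forall$. In these two cases $B_j$ equals $\operatorname{clip}(2A)$ and $\operatorname{clip}(2A-1)$, respectively. Lemma 4 gives

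$$\|b_j-B_j\|_T=O\big(\|b_{j-1}-B_{j-1}\|_T+1/H\big).$$

Hence $\|b_\nu-B\|_T\le C_2^\nu/H$ for an absolute constant $C_2$.

*Step 4: discarding late times.* Add a free block whose diagonal entry and input both equal $1/T$. Its value $t^k$ increases, lies in $[0,1]$, and satisfies $t^k\le8k/T$. For $k\ge T$ it is at least $1-e^{-1/9}>1/10$.

Add a final rectifier with input $b_\nu-80t$. This input is $O(1)$ at all times and is nonpositive for $k\ge T$. So the positive part of its $v$-value decays by a factor $8/9$ per step after time $T$, and $\sum_{k>T}w^k=O(1)$. The last line of (2) telescopes to $\sum_ky^k=\sum_kw^k+O(1)$. Lemma 4 now gives

$$\sum_{k\ge1}y^k=\sum_{k=1}^T(B-80t^k)_++O\big(1+TC_2^\nu/H\big).$$

The sum on the right is zero if $B=0$, and at least $T/1280-1$ if $B=1$.

The solution of the cascade is found by forward substitution, and the final rectifier has $y^*=0$. Let $c$ select this coordinate with weight $10^6/T$. For large $C_1$, the score of the cascade is at least $90$ if $B=1$, and has modulus at most $1/40$ if $B=0$. All data are short, since $T=2^{O(\nu^2)}$. Apply Lemma 3 with $\Lambda=8$ and a sufficiently small short $\xi$, and replace $c$ by $D^{-1}c$. ∎

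### B. Reading an Assignment from the Step-Size

*Lemma 6:* Let $\mu=1/288$. From a 3-CNF formula $\psi$ one can compute in polynomial time an integer $Z\ge100$, a QP with spectrum in $[1/2,2]$, its solution and a vector $c$ such that:

- (i) if $\psi$ is satisfiable, then $J_\mu(\beta)\ge3/2$ for some rational $\beta\in[1,1+1/Z]$;
- (ii) otherwise, $J_\mu(\beta)\le1/2$ whenever $|\beta-1|\le3/Z$.

*Proof:* Let $\psi$ have $\nu$ variables. For real $x$, put $x_1=x$ and $x_{j+1}=1-|2x_j-1|$. Give the $j$-th variable the value $x_j-\frac12$, and its negation the opposite value. Let $g(x)$ be $2^{\nu+1}$ times the minimum, over the clauses, of the largest literal value in the clause.

If $g(x)>0$, the signs of these values satisfy $\psi$. Conversely, given a satisfying assignment, start from $x_{\nu+1}=\frac12$. Put $x_j=1-x_{j+1}/2$ for a true variable and $x_j=x_{j+1}/2$ for a false one. Then $|x_j-\frac12|\ge2^{-\nu-1}$ for $j\le\nu$, so $g(x_1)\ge1$ at a rational point $x_1\in(0,1)$.

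Maxima and minima can be written with absolute values. Hence $g(x)$ is computed from $(x,1)$ by polynomially many layers, say $\ell$, followed by a linear functional. Each layer is a short linear map followed by absolute values in some coordinates.

Implement each unit by a scalar block with $\omega=1$ and output $2y-s$. The block is sign-constrained for an absolute value and free otherwise. At $\beta=1$, (7) gives $v^k=(v^{k-1}+s^k)/2$ and output $R(v^{k-1})$. So an input $s=au$, with $a$ a scalar and $u$ a nonnegative sequence, produces the output $R(a)\,Su$, where

$$(Su)^k=\sum_{1\le i<k}2^{i-k}u^i.$$

The operator $S$ preserves nonnegativity and sums. On the inputs $(xu,u)$, the network therefore outputs exactly $g(x)S^\ell u$.

Now let $\beta=1+x/Z$ with $|x|\le3$. Take $u^k=k2^{-k}$, whose sum is $2$, and use the norm $\|s\|_*=\sum_k(3/2)^k|s^k|$. By (9) and Taylor's formula,

$$\|Z(f_+-f_-)-xu\|_*=O(1/Z).$$

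A free block with $\omega=1$ and input $2f_-$ has value $u$ up to an error $O(1/Z)$ in the same norm. Feed these two signals to the network.

The slopes of $\varphi$ are at most $0.53$. By (7), each unit is therefore $O(1)$-Lipschitz in $\|\cdot\|_*$, and it differs from its version at $\beta=1$ by $O(\|s\|_*/Z)$. The network output $h$ thus satisfies

$$\|h-g(x)S^\ell u\|_*\le C_\psi/Z,$$

where $C_\psi\ge1$ is a short integer independent of $Z$. Take $Z=100C_\psi$.

All these signals vanish at the solution of the cascade, so $h^k=c^T(y^k-y^*)$ for a short $c$. The term $g(x)S^\ell u$ contributes at least $2/\beta$ to (8) if $g(x)\ge1$, and at most $0$ if $g(x)\le0$. The remainder contributes at most $1/10$ in modulus.

Finally apply Lemma 3 with $\Lambda=2$, and replace $c$ by $D^{-1}c$. Here $\gamma\ge0.47$, so the error in Lemma 3(ii) is summable against the weights in (8). A short $\xi$ makes its contribution at most $1/10$. ∎

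## V. HARDNESS OF STEP-SIZE SELECTION

We now let a score decide the rate of convergence. Fix a rational $\mu\in(0,1/144]$ and an integer $\Lambda\ge8/\mu$. Each QP constructed below comes with a short number $\varepsilon_1>0$ that does not depend on $\beta$. We call the QP

- *fast* at $\beta$ if $r_k\le\varepsilon_1^{-1}(1-\mu/16)^k$ for all $k\ge1$;
- *slow* at $\beta$ if $r_k\ge\varepsilon_1(1-16/\Lambda)^k$ for all $k\ge1$.

The mechanism is a sign-constrained coordinate of curvature $1/\Lambda$ whose optimal value and multiplier both vanish. It converges quickly while its constraint is active and slowly otherwise.

*Lemma 7:* Let a QP be given with its solution, a vector $c$, and spectrum in $[1/L,L]$, where $L\ge1$ and $\mu\le1/(144L)$. Let $\sigma\in\{-1,1\}$, and let $\theta>0$ be rational. One can compute in polynomial time a QP with spectrum in $[1/(2\Lambda),2\Lambda]$ that is

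- (i) fast at every $\beta\in[1/4,4]$ with $\sigma(J_\mu(\beta)-1)\ge\theta$;
- (ii) slow at every $\beta\in[1/8,\Lambda]$ with $\sigma(J_\mu(\beta)-1)\le-\theta$.

*Proof:* *Construction.* Let $(y_X^*,\lambda_X^*)$ be the given solution. Put $h^k=c^T(y_X^k-y_X^*)$, and choose a short integer

$$W\ge2\|c\|(\|y_X^*\|+8\|\lambda_X^*\|)/\mu.$$

Form a cascade with three blocks:

1. the direct sum of the given QP and a free scalar $y_0$ whose diagonal entry and input both equal $2\mu$;
2. a free scalar $y_d$ with diagonal entry $\mu$ and input $\mu+h$;
3. a sign-constrained scalar with diagonal entry $1/\Lambda$ and input $s=-\sigma(y_d-1)-W(1-y_0)$.

At the solution $y_0=y_d=1$, and the last coordinate and its multiplier vanish. Write the error as $e=(e_1,d,z)$, so that $d^0=-1$ and $z^0=0$. Choose a short integer

$$U\ge100\big(\|c\|+W+\Lambda^2+1/\theta+\|y_X^*\|+\|\lambda_X^*\|\big).$$

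The required QP is obtained from Lemma 3 with $\xi=U^{-200}$.

*Dynamics of the cascade.* For $\beta\in[1/8,\Lambda]$, put

$$a_0=\frac\beta{\beta+2\mu},\qquad a=\frac\beta{\beta+\mu},\qquad m=\frac\beta{\beta+1/\Lambda},\qquad\tau=\frac1{\beta\Lambda}.$$

Since $\mu/\beta\le1/18$, we have $a_0\ge9/10$, $a\ge18/19$ and

$$\min\{a-a_0,\ 1-a\}\ge\frac\mu{2\beta}\ge4\tau,\qquad1-m\le\tau,\qquad\frac1U\le\tau\le\frac1{144}.$$

For the given QP, the constant of Lemma 1 is at least $1/(72\beta L)\ge1-a_0$. By (4) and (7), one step of the cascade from any state satisfies

$$\|e_1^+\|\le a_0\|e_1\|,\qquad|d^+-ad|\le U\|e_1\|,\qquad|z^+-\varphi(z)+b\sigma d|\le U\|e_1\|,\tag{10}$$

where $b=ma/\beta\in[1/U,8]$. For $F'$, each right-hand side increases by at most $\xi\|e\|$.

Along the trajectory of the cascade, $1-y_0^k=a_0^k$ and $d^k=ad^{k-1}+(a/\beta)h^k$. Put $A=J_\mu(\beta)-1$. Solving the recursion and bounding the tail of (8) gives

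$$|d^k-Aa^k|\le Wa_0^k,\qquad-\sigma Aa^k-2Wa_0^k\le s^k\le-\sigma Aa^k.\tag{11}$$

In particular $|A|\le1+W$ and $|d^k|\le Ua^k$. We also have $\|e_1^k\|\le Ua_0^k$, and (7) gives

$$(z^k)_-\le\tau(z^{k-1})_-+8(s^k)_-.\tag{12}$$

Let $t=1/(2U^2)$ and $K=\lceil12(\beta/\mu)\log U\rceil$. Then

$$(a_0/a)^K\le U^{-6},\qquad a^K\ge U^{-13},\qquad(a/m)^{10K}\le U^{-30}.\tag{13}$$

*Case (i).* Here $\sigma A\ge\theta$, so $s^k\le-\theta a^k$ for all $k\ge1$. By (7), (11) and (12),

$$-9(|A|a^k+2Wa_0^k)\le z^k\le-(m/\beta)\theta a^k.$$

Write $p=\sigma d$. At time $K$, (11) and (13) give

$$p\ge U^{-15},\qquad\|e_1\|\le tp/2,\qquad-9.5p\le z\le-U^{-15}.$$

By Lemma 3(ii), $e'^K$ lies in the cone

$$\mathcal C_1=\{e:\|e_1\|\le tp,\ -10p\le z\le0\}.$$

On this cone $\|e\|\le11p$ and $U\|e_1\|+\xi\|e\|\le p/U$. By (10), a step of $F'$ therefore gives

$$(a-\tau)p\le p^+\le(a+\tau)p,\qquad\|e_1^+\|\le(a_0t+11\xi)p\le tp^+,$$

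$$-10p^+\le-(8+11\tau)p\le z^+\le0.$$

So $\mathcal C_1$ is invariant, and $p$ contracts by the factor $a+\tau\le1-\mu/(4\beta)\le1-\mu/16$.

For $k\le K$ we have $\|e'^k\|=O(U)$ and $(1-\mu/16)^k\ge a^K\ge U^{-13}$. Hence $\|De'^k\|=O(U^{14})(1-\mu/16)^k$ for all $k$. By (5), the QP is fast.

*Case (ii).* Now $s^k\ge\theta a^k-2Wa_0^k$, so (12) gives $(z^k)_-\le18Wa_0^k$. Consequently

$$z^K\ge(m/\beta)\theta a^K-18Wa_0^K\ge U^{-16}.$$

The input is positive from time $K$ on, so $z^{10K}\ge U^{-16}m^{10K}\ge U^{-146}$. By (13), both $\|e_1\|$ and $|d|$ are at most $U^{-13}z$ at time $10K$. Hence $e'^{10K}$ has last coordinate at least $U^{-147}$ and lies in the cone

$$\mathcal C_2=\{e:\|e_1\|\le t^2z,\ |d|\le tz\}.$$

On this cone $\|e\|\le2z$, and a step of $F'$ gives

$$\begin{aligned}z^+&\ge(m-8t-Ut^2-2\xi)z\ge(1-2\tau)z,\\|d^+|&\le(at+Ut^2+2\xi)z\le(1-2\tau)tz,\\\|e_1^+\|&\le(a_0t^2+2\xi)z\le(1-2\tau)t^2z.\end{aligned}$$

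So $\mathcal C_2$ is invariant. Since $2\tau\le16/\Lambda$, the error $\|De'^k\|$ is at least a positive short number times $(1-16/\Lambda)^k$ for $k\ge10K$. This error is nonincreasing by Lemma 1, so its lower bound at time $10K$ also covers the earlier times. By (5), the QP is slow. ∎

The next lemma makes every step-size outside a prescribed window slow.

*Lemma 8:* Given rationals $1<b_1<b_2\le8$ with $b_1\le4$, one can compute in polynomial time a QP with spectrum in $[1/(2\Lambda),2\Lambda]$ that is fast on $[1/b_1,b_1]$ and slow on $(0,1/b_2]\cup[b_2,\infty)$.

*Proof:* Put $b_0=(b_1+b_2)/2$. Weight the first probe so that its score is $(b_0^2-\mu)/(\beta^2-\mu)$. Lemma 7, with $L=\sigma=1$ and $\theta=(b_2-b_1)/64$, gives a QP that is fast on $[1/4,b_1]$ and slow on $[b_2,\Lambda]$.

Its only free coordinates are $y_0$ and $y_d$. Since $h^k>0$, their values in the cascade are at least $1-a>\xi$ for $k\ge1$. We can therefore constrain them to be nonnegative without changing the iterates for $\beta\in[1/8,\Lambda]$. Lemma 2 then gives a second QP that is fast on $[1/b_1,4]$ and slow on $[1/\Lambda,1/b_2]$.

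Take the direct sum of these two QPs and the two probes. By (9), the probes are fast on $[1/4,4]$, and one of them is slow whenever $\beta\notin[1/\Lambda,\Lambda]$. ∎

In both theorems below we take a direct sum of such QPs, with $\Lambda\ge10^6$. We append two uncoupled coordinates with zero linear terms and curvatures $1/(2\Lambda)$ and $2\Lambda$. They remain zero, and they make $\kappa=4\Lambda^2$ and $\beta^*=1$ exactly.

Choose a common $\varepsilon_1\le1/2$, small enough that the sum is fast whenever all summands are fast. The sum is slow whenever one summand is slow. For $\varepsilon\le\varepsilon_0:=\varepsilon_1^2$, the definitions give

$$\text{fast}\ \Rightarrow\ N(\beta,\varepsilon)\le\Big(\frac{24}\mu+1\Big)\log\frac1\varepsilon,\qquad\text{slow}\ \Rightarrow\ N(\beta,\varepsilon)\ge\frac{\sqrt\kappa}{70}\log\frac1\varepsilon.\tag{14}$$

*Theorem 1:* Fix $\delta\in(0,1/2)$. From a closed quantified Boolean formula $\Phi$ one can compute in polynomial time a rational $\varepsilon_0\in(0,1/4]$ and a QP (1) with $\beta^*=1$ and $\kappa\ge10^{12}$ such that, under Assumption 1, the following holds for every $\varepsilon\in(0,\varepsilon_0]$:

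| | $N(\beta,\varepsilon)\le\kappa^\delta\log(1/\varepsilon)$ | $N(\beta,\varepsilon)\ge\frac1{70}\sqrt\kappa\log(1/\varepsilon)$ |
|---|---|---|
| $\Phi$ true | all $\beta\in[2,4]$ | all $\beta\in(0,1]$ |
| $\Phi$ false | all $\beta\in[1/4,1/2]$ | all $\beta\in[1,\infty)$ |

*Proof:* Apply Lemma 5 to $\Phi$ and to its negation, obtaining undiscounted scores $J^\Phi$ and $J^{\neg\Phi}$. By taking direct sums with the first probe, form two QPs whose scores at $\mu=0$ are

$$J^\Phi(\beta)+\frac1{2\beta^2}\qquad\text{and}\qquad-J^{\neg\Phi}(\beta)+\frac2{\beta^2}.$$

Let their spectra lie in $[1/L,L]$ with $L$ short. For $\beta\in[1/8,8]$ and $\mu\le1/(144L)$, Lemma 1 gives $|J_\mu-J_0|=O(\mu L^2\|c\|\|v^*\|)$. Choose a short integer $1/\mu\ge144L$ for which this difference is at most $1/10$ for both QPs. Put $\Lambda=\mu^{-\lceil2/\delta\rceil}$. Then $\Lambda\ge\max\{10^6,8/\mu\}$ and $(4\Lambda^2)^\delta\ge25/\mu$.

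Apply Lemma 7 with $\theta=1/4$, taking $\sigma=1$ for the first QP and $\sigma=-1$ for the second.

If $\Phi$ is true, the first score exceeds $79$ on $[1/8,8]$. The second is at most $0.65$ on $[2,4]$ and at least $1.85$ on $[1/8,1]$. So both new QPs are fast on $[2,4]$, and the second is slow on $[1/8,1]$.

If $\Phi$ is false, the second score is negative on $[1/4,4]$. The first is at least $1.85$ on $[1/4,1/2]$ and at most $0.65$ on $[1,8]$. So both are fast on $[1/4,1/2]$, and the first is slow on $[1,8]$.

Take their direct sum with the QP of Lemma 8 for $b_1=4$ and $b_2=8$, and apply (14). ∎

*Theorem 2:* Fix an integer $\Lambda\ge10^6$. From a 3-CNF formula $\psi$ one can compute in polynomial time a rational $\varepsilon_0\in(0,1/4]$ and a QP (1) with $\beta^*=1$ and $\kappa=4\Lambda^2$ such that, under Assumption 1:

- (i) if $\psi$ is satisfiable, some rational $\beta$ has $N(\beta,\varepsilon)\le7000\log(1/\varepsilon)$ for all $\varepsilon\in(0,\varepsilon_0]$;
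- (ii) otherwise, $N(\beta,\varepsilon)\ge\frac1{70}\sqrt\kappa\log(1/\varepsilon)$ for all $\beta>0$ and all $\varepsilon\in(0,\varepsilon_0]$.

*Proof:* Take $\mu=1/288$. Apply Lemma 7 to the QP of Lemma 6, with $L=2$, $\sigma=1$ and $\theta=1/2$. Add the QP of Lemma 8 for $b_1=1+1/Z$ and $b_2=1+3/Z$.

In case (i), both summands are fast at the step-size of Lemma 6(i). In case (ii), the first summand is slow on $[1-3/Z,1+3/Z]$. This interval contains $(1/b_2,b_2)$, and the second summand is slow everywhere else. Now apply (14). ∎

A *selection rule* maps $(Q,q,\mathcal I,\varepsilon)$, written in binary, to a rational $\beta>0$. We say that it *succeeds* on an input if $N(\beta,\varepsilon)<\frac1{100}\sqrt\kappa\log(1/\varepsilon)$. For small $\varepsilon$, this asks only for a constant-factor improvement on (6).

*Corollary 1:* Suppose Assumption 1 holds. Fix $\delta\in(0,1/2)$ and an integer $\Lambda\ge10^6$.

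- (i) Suppose a polynomial-time rule succeeds whenever $N(\beta,\varepsilon)\le\kappa^\delta\log(1/\varepsilon)$ on some interval $[b,2b]$. Then P = PSPACE.
- (ii) Suppose a polynomial-time rule succeeds whenever $\kappa=4\Lambda^2$ and some $\beta$ has $N(\beta,\varepsilon)\le7000\log(1/\varepsilon)$. Then P = NP.

*Proof:* For (i), run the rule on the QP of Theorem 1 with $\varepsilon=\varepsilon_0$. Its output exceeds $1$ exactly when $\Phi$ is true.

For (ii), run the rule on the QP of Theorem 2 with $\varepsilon=\varepsilon_0$. Choose an integer $K$ strictly between $\frac1{100}\sqrt\kappa\log(1/\varepsilon)$ and $\frac1{70}\sqrt\kappa\log(1/\varepsilon)$. Since $\kappa$ is fixed, $K$ exact iterations with the returned step-size take polynomial time. The stopping test is met within them exactly when $\psi$ is satisfiable. ∎

The same proof applies to rules given by polynomial-size circuits, with the conclusions PSPACE ⊆ P/poly and NP ⊆ P/poly. It therefore covers learned predictors of polynomial size, whatever the cost of training them.

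## VI. MODEL PREDICTIVE CONTROL

Every QP (1) is a condensed MPC problem of horizon one. Take the dynamics $x_1=x_0+u_0$, input and terminal weights $Q/2$, the input set $\mathcal Y$, and the state $x_0=2Q^{-1}q$. The following result therefore applies to certifying an iteration budget at a single known state, with the plant dimension part of the input.

*Corollary 2:* Suppose Assumption 1 holds. Given a QP (1), rationals $\beta,\varepsilon>0$ and an integer $K$, all in binary, it is PSPACE-complete to distinguish $N(\beta,\varepsilon)\le K$ from $N(\beta,2\varepsilon)>K$. This remains true when $\beta=\beta^*$.

*Proof:* For membership, run (3) with rounding. The iterates are bounded, and by Lemma 1 the rounding errors at most add. Polynomially many bits therefore determine $r_1,\dots,r_K$ to within $\varepsilon/4$, and only two consecutive iterates need to be stored.

For hardness, use Theorem 1 with $\delta=1/4$, $\beta=2$ and $\varepsilon=\varepsilon_0/2$. Choose an integer $K$ with

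$$\kappa^{1/4}\log(1/\varepsilon)\le K<\tfrac1{70}\sqrt\kappa\log\big(1/(2\varepsilon)\big).$$

Changing the appended curvature $2\Lambda$ to $8\Lambda$ leaves the iterates unchanged and makes $\beta^*=2$. ∎

These results also apply to the slack-variable ADMM of [4]. For $\beta\in[1/\Lambda,\Lambda]$, the iterates satisfy $\|v^k\|\le2\|v^*\|$, so each free variable can be given a short lower bound that is never reached. For other step-sizes, the probes alone make the QP slow. With one lower bound per variable, the iteration of [4] has constraint matrix $-I$. It coincides with (2) when started from zero multipliers and the slack corresponding to $w^0=0$.

## VII. CONCLUSION

For ADMM started from zero on sign-constrained strictly convex QPs, the guarantee of [3] is within a constant factor of the best that a polynomial-time choice of a constant step-size can offer, unless P = PSPACE. This holds even on instances for which a wide interval of far better step-sizes exists. For a fixed large condition number, the corresponding selection problem is NP-hard.

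These are worst-case results, and the constructions use exponentially small couplings and tolerances. Theorem 1 has an exponentially large condition number, while Theorem 2 has an exponentially narrow window of good step-sizes. Neither contradicts the good performance of $\beta^*$ observed in [3]. We have not treated step-sizes that change during the run, the start at the unconstrained minimizer used in the experiments of [3], or a fixed plant with a growing horizon.
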